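# The Least Favorable Correlation for the $(s_0,p)$-Norm Test: A Block Šidák Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(s_0,p)$-norm test rejects a $q$-dimensional hypothesis when the $L_p$-norm of the $s_0$ largest standardized statistics is large. Its null distribution depends on an unknown correlation matrix. This paper asks which matrix is least favorable. In the upper tail, the answer is $q/s_0$ independent blocks of $s_0$ identical coordinates. More precisely, for each $\kappa<1$, every Gaussian vector $G$ with standard normal coordinates satisfies
$$\mathbb P\big(\|G\|_{(s_0,p)}\le s_0^{1/p}t\big)\ge \mathbb P(|G_1|\le t)^{q/s_0}$$
whenever $t\ge C_\kappa\sqrt{\log(2q/s_0)}$ and $p\le\kappa t^2$. Only the block structure gives equality. The range of $t$ is optimal up to the constant, and $\kappa$ cannot exceed one. For conventional significance levels, we give a closed-form critical value that is valid for every correlation matrix. Its worst-case size is asymptotic to the nominal level as that level decreases, uniformly in the dimension.

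**Keywords:** High dimensional hypothesis tests; least favorable distribution; Šidák's inequality; Gaussian order statistics; Ehrhard's inequality.

## 1. Introduction

Large-scale studies in genomics and brain imaging produce many correlated test statistics, and an unknown fraction of them carry a signal. Zhou, Zhang, Zhou and Liu [16] pool the $s_0$ largest statistics through an $L_p$-norm and calibrate the result by a multiplier bootstrap. Resampling is needed because the critical value depends on the correlation. It is natural to ask how large this critical value can be, and which correlation makes it largest. This paper studies that question.

### 1.1. General setup

For $v\in\mathbb R^q$, let $v_1^*\ge\dots\ge v_q^*$ be the ordered absolute values of its coordinates. For $1\le s_0\le q$ and $1\le p<\infty$, set
$$\|v\|_{(s_0,p)}=\Big(\sum_{l\le s_0}(v_l^*)^p\Big)^{1/p},\qquad M_p(v)=s_0^{-1/p}\|v\|_{(s_0,p)},\qquad m=q/s_0 .$$
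The power mean $M_p$ is nondecreasing in $p$. Let $G\sim N(0,R)$, where $R$ is a possibly singular correlation matrix. We want to maximize $\mathbb P(M_p(G)>t)$ over $R$.

**Definition 1.1.** We call $R$ a *block matrix* if $m$ is an integer and the coordinates of $G$ form $m$ independent groups of size $s_0$, with the coordinates in each group equal up to sign.

For a block matrix, $M_p(G)$ is the largest of $m$ independent absolute normal variables, whatever the value of $p$.

### 1.2. Special cases and applications

Two cases are classical, and their answers are opposite.

- **The maximum test** ($s_0=1$). Independence is least favorable at every level, by the inequality of Šidák [12] and Khatri [5].
- **The sum-of-squares test** ($s_0=q$, $p=2$). Perfect correlation is least favorable at levels up to about $0.215$, by Székely and Bakirov [13].

The tests of [16] lie between these cases. Their bootstrap vector is conditionally Gaussian with unit variances. A bound that is uniform in $R$ therefore bounds the bootstrap $P$-value on every data set, including $P$-values too small to simulate.

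### 1.3. Background and existing work

For $1<s_0<q$, we know of two kinds of general results. First, independence maximizes the *expectation* of $\|G\|_{(s_0,p)}^p$ up to a constant factor; see [3] and the discussion in [8]. Secondly, some tail bounds use only the marginal distributions. The $s_0$-th largest absolute coordinate exceeds $t$ with probability at most $m\,\mathbb P(|G_1|>t)$ [7]. For the larger statistic $M_1$, the marginal bound is asymptotically $e$ times this value. The same factor occurs for the geometric mean of arbitrarily dependent $P$-values [14].

Recent exact results under Gaussian dependence concern max-type tests [4], one-sided maxima [9] and the Simes test [15]. The argument in [15] also contracts groups of coordinates into blocks. To our knowledge, no earlier work identifies a least favorable correlation for $1<s_0<q$.

### 1.4. Our contributions

This paper has three contributions.

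- First, we prove an exact Šidák inequality for the $(s_0,p)$-norm and determine its equality cases. The constants do not depend on $q$ or $s_0$.
- Secondly, we show that the conditions are essentially necessary. In particular, block matrices cease to be least favorable at $p\approx t^2$.
- Thirdly, we give an explicit critical value for all levels below $1/2$. It shows that joint normality asymptotically removes the factor $e$, uniformly in the dimension.

### 1.5. Notation

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. We use $|\cdot|$ for the Euclidean norm and for the total mass of a measure. The closed ball with center $a$ and radius $r$ is $B(a,r)$. Positive constants $c,C$ may change between occurrences.

### 1.6. Paper organization

Section 2 defines the critical values, and Section 3 states the theory. Section 4 gives numerical values, and Section 5 describes what remains open. Appendices A–D contain the proofs.

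## 2. Methodology

### 2.1. The block critical value

The Šidák critical value for $m$ independent tests is the solution $t_\alpha$ of
$$\{1-2\bar\Phi(t_\alpha)\}^m=1-\alpha .$$
When $m$ is an integer, no smaller critical value for $M_p$ can be valid for all $R$.

### 2.2. A critical value for all levels

For $0<\alpha<1/2$, define $\alpha^*\in(0,1)$ by $\mathbb E[Z\mid Z>z_{\alpha^*}]=z_\alpha$, and set
$$t^*_{\alpha,p}=\big(\mathbb E[Z^p\mid Z>z_{\alpha^*/(2m)}]\big)^{1/p}.\tag{2.1}$$
Given a vector $W$ of standardized statistics, we reject when $\|W\|_{(s_0,p)}>s_0^{1/p}t^*_{\alpha,p}$. This requires neither resampling nor an estimate of $R$.

## 3. Theoretical properties

### 3.1. Assumptions

Fix $\kappa\in(0,1)$. We use two conditions on the threshold $t>0$ and none on $R$.

- **(P)** $1\le p\le\kappa t^2$.
- **(T)** $t\ge C_\kappa\sqrt{\log(2m)}$.

### 3.2. The exact inequality

**Theorem 3.1.** There is a constant $C_\kappa$, depending only on $\kappa$, such that under (P) and (T),
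$$\mathbb P\big(\|G\|_{(s_0,p)}\le s_0^{1/p}t\big)\ge\{1-2\bar\Phi(t)\}^{q/s_0}\tag{3.1}$$
for all $q$, $s_0$ and $R$. Equality holds if and only if $R$ is a block matrix.

We outline the argument here. The full proof is in Appendices B.1 and C.

**Step (i) (Sketch).** Represent the coordinates by points on a sphere, each of mass $1/s_0$. Integration along lines gives a Bonferroni bound with a remainder. The remainder forces any counterexample to consist of tight, well-separated clusters of mass nearly one.

**Step (ii) (Sketch).** A cluster that is spread out, or has the wrong mass, loses rejection probability in proportion to its defect.

**Step (iii) (Sketch).** Mixing coordinates from different clusters recovers only an exponentially small fraction of this loss. The Gaussian correlation inequality then combines the clusters.

Thus, for fixed $p$ and integer $m$, $t_\alpha$ is exactly the worst-case critical value whenever $\alpha\le(2m)^{-C(p)}$. Neither assumption can be dropped.

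**Proposition 3.1.** Let $m$ be an integer.

(i) If $s_0\ge2$ and $p>t^2+1$, then (3.1) fails for some $R$.

(ii) If $0<t<\mathbb E[Z\mid Z>z_{1/(2m)}]$, then (3.1) fails for $R=I_q$ and all large $s_0$. This bound on $t$ is of order $\sqrt{\log(2m)}$.

### 3.3. Conventional significance levels

The next two theorems do not require (T).

**Theorem 3.2.** For all $q$, $s_0$, $R$, $1\le p<\infty$ and $0<\alpha<1/2$,
$$\mathbb P\big(M_p(G)>t^*_{\alpha,p}\big)\le\alpha .$$
For fixed $p$, the left side under a block matrix is $(1+o(1))\alpha$ as $\alpha\to0$, uniformly in $q$ and $s_0$.

**Theorem 3.3.** Under (P), as $m\bar\Phi(t)\to0$,
$$\mathbb P\big(M_p(G)>t\big)\le(1+o(1))\,2m\bar\Phi(t),$$
uniformly in $q$, $s_0$, $p$ and $R$.

Block matrices are therefore asymptotically least favorable however slowly the level decreases relative to the dimension.

**Remark 3.1.** Let $W$ and $W^b$ be the studentized $U$-statistic vector of [16] and its bootstrap version. Applied conditionally, Theorem 3.2 shows that the $(1-\alpha)$-quantile of $M_p(W^b)$ never exceeds $t^*_{\alpha,p}$. Suppose the Kolmogorov distance between the null law of $M_p(W)$ and the conditional law of $M_p(W^b)$ tends to zero in probability, as in Theorem 3.1 of [16]. Then the test in Section 2.2 has asymptotic level at most $\alpha$.

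## 4. Numerical results

Table 1 evaluates the formulas at $\alpha=0.05$, where $\alpha^*\approx0.1255$. The last column is $\mathbb E[Z\mid Z>z_{\alpha/(2m)}]$, the critical value for $M_1$ obtained from the marginals alone.

**Table 1.** Critical values for $M_p$ at level $0.05$.

| $q/s_0$ | Lower bound $t_\alpha$ | $t^*_{\alpha,1}$ | $t^*_{\alpha,2}$ | Marginal bound, $p=1$ |
|---|---|---|---|---|
| 1 | 1.96 | 1.97 | 2.00 | 2.34 |
| 10 | 2.80 | 2.82 | 2.84 | 3.10 |
| 100 | 3.47 | 3.49 | 3.50 | 3.73 |

In these six cases, the proposed test has size between $0.044$ and $0.05$ under a block matrix. Little improvement is possible without information about $R$.

## 5. Summary and discussion

Under the least favorable correlation, the upper tail of the $(s_0,p)$-norm is that of a maximum of $q/s_0$ independent tests. This is exact under (P) and (T). Under (P) alone, it holds up to a factor $1+o(1)$ at small levels.

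Our proof does not give a numerical value of $C_\kappa$. It also leaves open whether (3.1) holds exactly at a fixed small level as $q/s_0\to\infty$. For $p>t^2+1$, the least favorable matrix remains to be found.

## Appendix A. Useful lemmas

**Lemma A.1** (Royen [11]). If $x$ is a centered Gaussian vector and $S_1,\dots,S_k$ are closed convex sets symmetric about the origin, then $\mathbb P(x\in\bigcap_iS_i)\ge\prod_i\mathbb P(x\in S_i)$.

**Lemma A.2.** Let $f:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\mathbb Ef(|Z|)<\infty$. Define $F$ by $f(F)=s_0^{-1}\sum_{l\le s_0}f(G_l^*)$, and suppose that $F$ is a convex function of $G$. Then
$$\psi(z)=\inf\{u:\mathbb P(F\le u)\ge\Phi(z)\}$$
is convex and nondecreasing. Moreover, for $0<\beta<1$,
$$\mathbb E[f(\psi(Z))\mid Z>z_\beta]\le\mathbb E[f(Z)\mid Z>z_{\beta/(2m)}].\tag{A.1}$$

We also use a standard property of the normal tail. As $u\to\infty$,
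$$\bar\Phi(u+y/u)/\bar\Phi(u)\to e^{-y}\tag{A.2}$$
locally uniformly in $y$, and the ratio is at most $e^{-y}$ for $y\ge0$. Hence, given $Z>u$, the variable $u(Z-u)$ converges to a standard exponential variable. Its moments and its exponential moments of order below one also converge.

## Appendix B. Proof of main results

### B.1. Proof of Theorem 3.1

Write $G_l=\langle a_l,x\rangle$, where the $a_l$ are unit vectors and $x$ is standard Gaussian. For a unit vector $a$, put
$$X_a=\langle a,x\rangle,\qquad\lambda=\kappa t,\qquad H_a=e^{\lambda(X_a-t)},\qquad\tau=\bar\Phi(t).$$
Note that $\mathbb EH_a^{1/\kappa}=e^{-t^2/2}$. Define
$$\mu=\frac1{s_0}\sum_{l=1}^q(\delta_{a_l}+\delta_{-a_l}),\qquad T(\sigma)=\max\Big\{\int H\,d\nu:0\le\nu\le\sigma,\ |\nu|\le1\Big\}.$$
Then $|\mu|=2m$, and
$$F:=t+\lambda^{-1}\log T(\mu)=\lambda^{-1}\log\Big(s_0^{-1}\sum_{l\le s_0}e^{\lambda G_l^*}\Big)$$
is convex, being a maximum of log-sum-exp functions. Monotonicity in $p$ and the bound $(y/t)^{\kappa t^2}\le e^{\lambda(y-t)}$ give
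$$\{M_p(G)>t\}\subset A:=\{F>t\}.\tag{B.1}$$

Block matrices give equality in (3.1). If the theorem were false, there would therefore be a sequence of instances with $t^2/\log(2m)\to\infty$, with $R$ not a block matrix, and with
$$\mathbb P(A)\ge1-(1-2\tau)^m\ge2m\tau-2m^2\tau^2.\tag{B.2}$$
All statements below hold sufficiently far along this sequence.

Call a deterministic quantity *negligible* if it is at most $e^{-ct^2}$ for some fixed $c>0$. The letter $\varepsilon$ denotes such a quantity and may change between occurrences. Since $m=e^{o(t^2)}$, negligibility is preserved by taking fixed positive powers and by multiplying by fixed powers of $m$ and $t$. We also use $e^{-t^2/2}\le Ct\tau$ freely.

**Step (i).** We first locate the clusters.

**Lemma B.1.** Under (B.2), there are a constant $c_0>0$ and unit vectors $v_{\pm1},\dots,v_{\pm k}$, with $v_{-i}=-v_i$ and mutual distances at least $c_0$, such that
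$$|\mu(B(v_i,\varepsilon))-1|\le\varepsilon\quad\text{for all }i,\qquad \mu\Big(\Big(\bigcup_iB(v_i,\varepsilon)\Big)^c\Big)\le\varepsilon .$$

In particular, $2k\le4m$. Fix a small constant $\rho>0$. Let $\sigma_i$ be the restriction of $\mu$ to $B(v_i,\rho)$, and set $w_i=|\sigma_i|$ and $\mu_0=\mu-\sum_i\sigma_i$.

Keeping $\sigma_i$ fixed, replace $v_i$ by a unit vector $v$ that minimizes $\int\min(t^2|a-v|^2,1)\,d\sigma_i(a)$, preserving $v_{-i}=-v_i$. The minimum is negligible, so each center moves a negligible distance. For $a$ in the support of $\sigma_i$, put $r_a=t|a-v_i|\le2\rho t$.

The new center also minimizes $\int_{r_a<1}|a-v|^2d\sigma_i$ over unit vectors $v$, with the domain of integration held fixed. Therefore
$$\int_{r_a<1}a\,d\sigma_i(a)\ \text{ is a multiple of }v_i.\tag{B.3}$$
Define the defects
$$d_i=|w_i-1|+\int\min(r_a^2,1)\,d\sigma_i,\qquad D=|\mu_0|+2\sum_{i=1}^kd_i .$$
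By Lemma B.1, $D$ is negligible, with an exponent that does not depend on $\rho$.

**Step (ii).** Let $T_i=T(\sigma_i)$ and $A_i=\{T_i>1\}$. The next lemma bounds the contribution of one cluster.

**Lemma B.2.** There is $c_2=c_2(\kappa)\in(0,1)$ such that, for small enough $\rho$, $\mathbb P(A_i)\le\tau(w_i-c_2d_i)$ for all $i$.

**Step (iii).** The last lemma bounds the interaction between clusters.

**Lemma B.3.** For small enough $\rho$, $\mathbb P(A\setminus\bigcup_iA_i)\le\varepsilon\tau D$.

The sets $(A_i\cup A_{-i})^c$ are closed, convex and symmetric. For $|y|\le1$,
$$\log\{1-2\tau(1+y)\}=(1+y)\log(1-2\tau)+O(\tau^2|y|).$$
Take $y=w_i-1-c_2d_i$, so that $|y|\le2d_i$. Since $\sum_{i=1}^kw_i=m-|\mu_0|/2$, Lemmas A.1 and B.2 give
$$\mathbb P\Big(\bigcap_iA_i^c\Big)\ge\prod_{i=1}^k(1-2\tau)^{w_i-c_2d_i/2}\ge(1-2\tau)^{m-c_2D/4}\ge(1-2\tau)^m+c\tau D.$$
Lemma B.3 now yields $\mathbb P(A^c)\ge(1-2\tau)^m+(c-\varepsilon)\tau D$. By (B.2), $D=0$.

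Thus $m=k$, and $G$ consists of the variables $\xi_i=\langle v_i,x\rangle$, $1\le i\le m$, each repeated $s_0$ times up to sign. Suppose two of them, say $\xi_1$ and $\xi_2$, are correlated. Their correlation is not $\pm1$, so $\mathbb P(|\xi_2|\le t\mid\xi_1=s)$ is strictly decreasing in $|s|$. Hence
$$\mathbb P(|\xi_1|\le t,\ |\xi_2|\le t)>(1-2\tau)^2.$$
Lemma A.1 then contradicts (B.2). So the $\xi_i$ are independent and $R$ is a block matrix, contrary to the choice of the sequence. ∎

### B.2. Proof of Proposition 3.1

(i) Start from a block matrix. Replace one group by $\sqrt{1-s^2}\,\xi+sZ_l$, $l\le s_0$. Here the $Z_l$ are jointly Gaussian, standard, sum to zero, and are independent of all other variables. Let $S=s_0^{-1}\sum_lZ_l^2$, and let $s\downarrow0$.

The event $\max_l|Z_l|\le s^{-1/10}$ has probability $1-o(s^2)$. On this event, Taylor expansion shows that the power mean of the group exceeds $t$ whenever
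$$|\xi|>t+\frac{s^2}2\Big(t-\frac{(p-1)S}t\Big)+o(s^2),$$
with a uniform remainder. The probability that it exceeds $t$ is therefore at least
$$2\bar\Phi(t)+s^2\phi(t)\{(p-1)/t-t\}+o(s^2)>2\bar\Phi(t).$$
The groups are independent, and $M_p(G)$ is at least the power mean of each group. Hence (3.1) fails.

(ii) For $R=I_q$ and fixed $m$, the law of large numbers gives $M_1(G)\to\mathbb E[Z\mid Z>z_{1/(2m)}]$ as $s_0\to\infty$. The left side of (3.1) tends to zero, while the right side is a positive constant. ∎

### B.3. Proof of Theorem 3.2

The argument extends Kwapień's comparison of the median and the mean [6] to other quantiles. Apply Lemma A.2 with $f(y)=y^p$. Since $\psi^p$ is convex, Jensen's inequality and the definition of $\alpha^*$ give
$$\psi(z_\alpha)^p\le\mathbb E[\psi(Z)^p\mid Z>z_{\alpha^*}]\le(t^*_{\alpha,p})^p.$$
This proves the first assertion, because $\psi(z_\alpha)$ is the $(1-\alpha)$-quantile of $M_p(G)$.

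By (A.2), $(\mathbb E[Z^p\mid Z>u])^{1/p}=u+(1+o(1))/u$. Hence $\alpha\sim\alpha^*/e$ and $2m\bar\Phi(t^*_{\alpha,p})\sim\alpha^*/e$, uniformly in $m\ge1$. The second assertion follows. ∎

### B.4. Proof of Theorem 3.3

Let $\alpha=2m\bar\Phi(t)\to0$, and take $F$ and $\lambda$ from Appendix B.1. By (B.1), it suffices to rule out $\mathbb P(F>t)\ge\ell\alpha$ along a sequence, for any fixed $\ell>1$.

Suppose this holds, and apply Lemma A.2 with $f(y)=e^{\lambda(y-t)}$. Put $z=z_{\ell\alpha}$ and $V=z(Z-z)$. Then $\psi(z)\ge t$, so convexity gives $\lambda(\psi(Z)-t)\ge sV$ for some $s\ge0$. Pass to a subsequence on which $s$ converges in $[0,\infty]$.

Let $y_0=1/(1-\kappa)$ and $\beta=\mathbb P(V>-y_0)\sim\ell\alpha e^{y_0}$. By (A.2) and Fatou's lemma, the left side of (A.1) has lower limit at least
$$\inf_{0\le s<1}\frac{e^{-sy_0}}{1-s}=\frac{e^{-\kappa y_0}}{1-\kappa}.$$
On the other hand, $t(z_{\beta/(2m)}-t)\to-y_0-\log\ell$. The right side of (A.1) thus converges to $\ell^{-\kappa}e^{-\kappa y_0}/(1-\kappa)$, which is smaller. ∎

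## Appendix C. Proof of lemmas in Appendix B

### C.1. Proof of Lemma B.1

Fix a small $\omega>0$, depending only on $\kappa$. In Steps (ii) and (iii), the constants $c,C$ do not depend on $\omega$.

Let $\nu=\nu_x$ be a maximizer in the definition of $T(\mu)$, and put $h_a=e^{\lambda(X_a-F)}$. Then $|\nu|=\int h\,d\nu=1$, and $\nabla F=\int h_b\,b\,d\nu(b)$ almost everywhere. On $A$ we have $h\le H$.

**Step (i).** We find $A'\subset A$ with $\mathbb P(A\setminus A')\le\varepsilon\tau$ such that, for each $x\in A'$,
$$F\le2t,\qquad\int_{B_x^c}h\,d\mu\le\varepsilon\quad\text{for some set }B_x\text{ of diameter at most }\omega.\tag{C.1}$$

Let $\eta=\omega^2/400$. Call $a$ *active* if $|X_a-t|\le\eta t$. If $|a-b|>\omega/2$, then $\operatorname{Var}(X_a+X_b)\le4(1-25\eta)$. So both points are active with probability at most $e^{-t^2/2-11\eta t^2}$. Also,
$$\mathbb E[H_a;X_a>(1+\eta)t]\le e^{-t^2/2-(1-\kappa)\eta t^2}.$$
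By Markov's inequality, we can remove probability at most $\varepsilon\tau$ from $A$ so that, on the remaining event $A'$,

- the active pairs at distance above $\omega/2$ have $\mu\otimes\mu$-mass at most $e^{-4\eta t^2}$;
- the inactive points contribute at most $\varepsilon$ to $\int H\,d\mu$.

The second property gives $F\le2t$. It also shows that the active mass is at least $e^{-\eta t^2}/2$, because $\int h\,d\nu=1$ and active points have $h\le e^{\eta t^2}$. By the first property, some active $a$ has active mass at most $2e^{-3\eta t^2}$ outside $B(a,\omega/2)$. This ball serves as $B_x$.

**Step (ii).** We derive a Bonferroni bound with a remainder. The integration along lines is adapted from the Gaussian surface area bounds of Ball [1] and Nazarov [10].

On a line with direction $a$, the convex function $F$ crosses each level upward at most once. Integrating first along this line gives
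$$\mathbb E\big[\langle a,\nabla F\rangle_+\,\phi(F)/\phi(X_a);\,A\big]\le\tau .$$
We have $\phi(F)/\phi(X_a)\ge h_a^\gamma$ with $\gamma=F/\lambda$, and $\gamma\in[1/\kappa,2/\kappa]$ on $A'$. Therefore
$$\mathbb E[Q;A']\le2m\tau,\qquad Q:=\int\langle a,\nabla F\rangle_+h_a^\gamma\,d\mu(a).\tag{C.2}$$

Let $\chi(h)=\min\{(h-1)^2,|h-1|\}$ and $J=\{a\in B_x:|h_a-1|\le1/2\}$. Define
$$\Gamma=\int\chi(h)\,d\nu+(\mu-\nu)\{h\ge1/4\},\qquad L=\iint_{J\times J}|a-b|^2\,d\nu\,d\nu .$$
We claim that
$$Q\ge1+c\Gamma-CL-\varepsilon\quad\text{on }A'.\tag{C.3}$$

Put $\ell_a=1-\langle a,\nabla F\rangle=\frac12\int|a-b|^2h_b\,d\nu(b)$. For $a\in B_x$, (C.1) gives $\ell_a\le\omega^2$. Since $h\le6\chi(h)$ when $|h-1|>1/2$, we also have
$$\int_J\ell_a\,d\nu(a)\le L+3\omega^2\Gamma+\varepsilon .$$

The function $h^\gamma-1-\gamma(h-1)$ is at least $2c\chi(h)$ for all $h\ge0$. For small $\omega$, it is also at least $2\omega^2h^\gamma$ when $|h-1|>1/2$. Hence, for $0\le\ell\le\omega^2$,
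$$(1-\ell)h^\gamma\ge1+\gamma(h-1)+c\chi(h)-C\ell\,1\{|h-1|\le1/2\}.$$
Apply this to $(h_a,\ell_a)$ on $B_x$ and to $(0,0)$ off $B_x$, and integrate against $\nu$. By (C.1), replacing $h$ by zero off $B_x$ changes $\int h\,d\nu$ and $\int\chi(h)\,d\nu$ by at most $\varepsilon$. The measure $\mu-\nu$ adds at least $c(\mu-\nu)\{h\ge1/4\}-\varepsilon$ to $Q$. This proves (C.3).

**Step (iii).** We show that the loss $L$ is small compared with the gain $\Gamma$:
$$\mathbb E[L;A']\le C\omega\,\mathbb E[\Gamma;A']+\varepsilon\tau .\tag{C.4}$$

If $\Gamma\ge\omega$, then $L\le\omega^2\le\omega\Gamma$. Let $K=\omega^{-1/2}$. For $a,b\in J$ we have $|h_a-h_b|\ge\lambda|X_a-X_b|/2$. So the pairs with $\lambda|X_a-X_b|>K|a-b|$ contribute at most $8\omega\Gamma$ to $L$. The remaining part of $\mathbb E[L;A']$ is at most $\iint|a-b|^2\,\mathbb P(E_{ab})\,d\mu\,d\mu$, where
$$E_{ab}=\{x\in A':\ \Gamma<\omega,\ \ a,b\in J,\ \ \lambda|X_a-X_b|\le K|a-b|\}.$$

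Fix $a\ne b$. Set $u=(a-b)/|a-b|$ and $\zeta=(a+2Ku)/\lambda$. For $x\in E_{ab}$, let a tilde denote evaluation at $x+\zeta$.

Since $u\perp a+b$, every unit vector $a'\in B_x$ satisfies $|\langle a',u\rangle|\le\omega$, and hence $|\lambda\langle a',\zeta\rangle-1|\le3\sqrt\omega$. Every other unit vector satisfies $\lambda\langle a',\zeta\rangle\le1+2K$. By (C.1),
$$|\lambda(\tilde F-F)-1|\le4\sqrt\omega .$$
Thus $x+\zeta\in A$, and $\tilde h/h\in[3/4,4/3]$ on $B_x$ for small $\omega$. Writing $J_1=\{1/3\le h\le2\}$, we obtain
$$a,b\in\tilde J_1,\qquad\mu(\tilde J_1)\le1+\Gamma+\varepsilon\le2 .$$
Moreover, $\lambda(\tilde X_a-\tilde X_b)\ge K|a-b|$, so $\tilde h_a-\tilde h_b\ge K|a-b|/3$.

Finally, $\langle x,\zeta\rangle\le X_a/\lambda+2K^2/\lambda^2\le C$ and $|\zeta|=o(1)$. The Gaussian density at $x$ is therefore at most $C$ times the density at $x+\zeta$. Changing variables gives
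$$|a-b|^2\,\mathbb P(E_{ab})\le C\omega\,\mathbb E\big[(h_a-h_b)^2;\ A,\ a,b\in J_1,\ \mu(J_1)\le2\big].$$
When $\mu(J_1)\le2$,
$$\iint_{J_1\times J_1}(h_a-h_b)^2\,d\mu\,d\mu\le4\int_{J_1}(h-1)^2\,d\mu\le4\min(\Gamma,2).$$
Together with $\mathbb P(A\setminus A')\le\varepsilon\tau$, this proves (C.4).

For small $\omega$, (B.2) and (C.2)–(C.4) now give $\mathbb E[\Gamma;A']\le\varepsilon\tau$.

**Step (iv).** We deduce the geometry of $\mu$. By Markov's inequality, there are a negligible $\delta>0$ and an event $A''\subset A'$ such that $\mathbb P(A'')\ge2m\tau-\varepsilon\tau$ and $\Gamma\le\delta^3$ on $A''$. On this event,
$$\mu\{a:|X_a-F|\le\delta\}\ge1-\delta,\qquad\mu\{h\ge1/4\}\le1+\delta.\tag{C.5}$$

Let $E_a=A''\cap\{|X_a-F|\le\delta\}$, which is contained in $\{X_a>t-\delta\}$. By (C.5),
$$\int\mathbb P(E_a)\,d\mu(a)\ge(1-\delta)\mathbb P(A'')\ge2m\bar\Phi(t-\delta)-\varepsilon\tau .$$
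Write $\mathbb P_a=\mathbb P(\,\cdot\mid X_a>t-\delta)$. It follows that $\mathbb P_a(E_a)\ge1-\varepsilon$ for all $a$ outside a set of negligible $\mu$-mass. For such $a$, (C.5) yields
$$\int\mathbb P_a(|X_b-X_a|\le2\delta)\,d\mu(b)\ge1-\varepsilon,\qquad\int\mathbb P_a(X_b\ge X_a-1/\lambda)\,d\mu(b)\le1+\varepsilon.\tag{C.6}$$

With $d=|a-b|$, we can write
$$X_b-X_a=-\tfrac12d^2X_a+d\sqrt{1-d^2/4}\;Z,$$
where $Z$ is independent of $X_a$. The first integrand in (C.6) is at most $C\sqrt\delta$ for $\sqrt\delta<d\le1$, and at most $2\bar\Phi(t/3)$ for $d>1$. The second integrand is at least $1-\varepsilon$ for $d\le\sqrt\delta$. For any fixed $c_1\in(0,1]$ and $d\le c_1$, it is at least $\bar\Phi(2c_1t)/2\ge e^{-3c_1^2t^2}$. Choosing $c_1$ small relative to the exponents of these negligible terms, we obtain
$$1-\varepsilon\le\mu(B(a,\sqrt\delta))\le\mu(B(a,c_1))\le1+\varepsilon.\tag{C.7}$$

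The support points that satisfy (C.7) form a symmetric set carrying all but a negligible part of $\mu$. By (C.7), any two of them are either within $2\sqrt\delta$ of each other or at least $c_1/2$ apart. They therefore split into well-separated classes. Choosing one point from each class, symmetrically, proves the lemma. ∎

### C.2. Proof of Lemma B.2

Drop the index $i$, and write $x=\xi v+y$ with $y\perp v$. At $\xi=t$ we have $H_a=e^{\kappa Y_a}$, where
$$Y_a=N_a-r_a^2/2,\qquad N_a=t\langle a,y\rangle,\qquad\operatorname{Var}N_a\le r_a^2 .$$
For $0<\theta<1$, let $f_\theta(s)=\max(e^{\kappa s},\theta)-1$. At $\xi=t$,
$$T(\sigma)\le\theta+\int(H-\theta)_+\,d\sigma=1+\Delta,\qquad\Delta:=(1-\theta)(w-1)+\int f_\theta(Y_a)\,d\sigma .$$

**Step (i).** We claim that, for some small $c_2>0$,
$$\mathbb Ef_\theta(Y_a)\le-c_2\min(r_a^2,1)\quad\text{whenever }|\theta-(1-\kappa)|\le c_2.\tag{C.8}$$
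Since $f_\theta$ is convex, it suffices to treat $Y\sim N(-r^2/2,r^2)$.

For $s\ne0$, we have $f_{1-\kappa}(s)<\kappa(e^s-1)$. So $\mathbb Ef_{1-\kappa}(Y)<0$ for every $r>0$. This expectation is continuous in $r$, is asymptotic to $-\kappa(1-\kappa)r^2/2$ as $r\to0$, and tends to $-\kappa$ as $r\to\infty$. It is therefore at most $-c\min(r^2,1)$. Changing $\theta$ by a small amount $s$ changes the expectation by at most
$$|s|\,\mathbb P(e^{\kappa Y}\le1-\kappa/2)\le C|s|\min(r^2,1).$$
This proves (C.8). The choice $\theta=1-\kappa+c_2\operatorname{sign}(w-1)$ then gives
$$\mathbb E\Delta\le\kappa(w-1)-c_2d.\tag{C.9}$$

**Step (ii).** We bound the fluctuations of $\Delta$. Let $n=2/\kappa$. By (B.3), we may subtract $\kappa N_a1\{r_a<1\}$ from the integrand in $\Delta$.

For $r_a<1$, the new integrand has $L^n$-norm at most $Cr_a^2$, because $|f_\theta(s)-\kappa s|\le Cs^2e^{|s|}$. For $r_a\ge1$, its $L^1$-norm is at most $2$ and its $L^n$-norm is at most $2e^{2n\rho^2t^2}$. Minkowski's inequality gives $\mathbb E|\Delta|\le Cd$ and $\|\Delta\|_{L^n}\le Ce^{2n\rho^2t^2}d$. As $d$ is negligible, for small $\rho$ we have
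$$\mathbb E|\Delta|\le Cd,\qquad\mathbb E(\Delta^2+|\Delta|^n)\le\varepsilon d.\tag{C.10}$$

**Step (iii).** As a function of $\xi$, $\log T(\sigma)$ increases at a rate between $\lambda(1-2\rho^2)$ and $\lambda$. Hence $T(\sigma)>1$ implies
$$\xi>t-\log(1+\Delta)/\lambda',$$
where $\lambda'$ is the lower rate if $\Delta\ge0$ and the upper rate otherwise.

Log-concavity gives $\bar\Phi(t-s)\le\tau e^{s\phi(t)/\tau}$ for all real $s$. Put $\beta=\phi(t)/(\tau\lambda')$, so that $|\beta-1/\kappa|\le C\rho^2$ and $1\le\beta\le n$. Then
$$\mathbb P(T(\sigma)>1\mid y)\le\tau(1+\Delta)^\beta\le\tau\big\{1+\Delta/\kappa+C\rho^2|\Delta|+C(\Delta^2+|\Delta|^n)\big\}.$$
By (C.9) and (C.10), the expectation of the right side is at most $\tau\{w-(c_2/\kappa-C\rho^2-\varepsilon)d\}$. Since $\kappa<1$, the lemma follows for small $\rho$. ∎

### C.3. Proof of Lemma B.3

Put $\xi_i=\langle v_i,x\rangle$ and $H_i=e^{\lambda(\xi_i-t)}$. For $a$ in the support of $\sigma_i$, put $V_a=\lambda|X_a-\xi_i|$, which has the law of $\kappa r_a|Z|$. The constants $c,C,c_3$ below do not depend on $\rho$.

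**Step (i).** We discard two exceptional events. Call the cluster points with $r_a\le t^{-2}$ the *core*, and let $\mu_1$ be the rest of $\mu$. Then $|\mu_1|\le t^4D$. The inequalities of Hölder and Markov give
$$\mathbb P\Big(\int H\,d\mu_1>0.01\Big)\le C|\mu_1|^{1/\kappa}e^{-t^2/2}\le\varepsilon\tau D .$$
For a core point, $\mathbb E[e^{V_a};V_a>0.1]\le Ce^{-c/r_a^2}\le r_a^2e^{-t^3}$. Hence
$$\mathbb P\Big(\int_{\rm core}e^{V_a}1\{V_a>0.1\}\,d\mu>0.01\Big)\le\varepsilon\tau D .$$

Outside these two events, let $i$ maximize $\xi_i$. Then
$$T(\mu)\le(e^{0.1}+0.01)H_i+0.01,\qquad T_i\ge0.98\,e^{-0.1}H_i .$$
If also $x\in A\setminus\bigcup_jA_j$, it follows that $1/2\le H_i\le2$ and $1/2<T_i\le1$.

**Step (ii).** We bound $T(\mu)-T_i$ for such $x$. For $j\ne i$, put $g_{ij}=\lambda(\xi_i-\xi_j)\ge0$ and $\theta_j=\sqrt{H_iH_j}\le2e^{-g_{ij}/2}$. Let $\theta=\max_{j\ne i}\theta_j$.

Write $T(\mu)=\theta+\int(H-\theta)\,d\nu$ for a maximizer $\nu$. Enlarge the part of $\nu$ in cluster $i$ to a submeasure of $\sigma_i$ of mass $\min(w_i,1)$. This gives
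$$T(\mu)\le T_i+\theta d_i+\int(\theta-H)_+\,d\sigma_i+\sum_{j\ne i}\int(H-\theta_j)_+\,d\sigma_j+\int H\,d\mu_0 .$$
In cluster $i$ we have $H_a\ge\theta_je^{g_{ij}/2-V_a}$, and in cluster $j$ we have $H_a\le\theta_je^{V_a-g_{ij}/2}$. Consequently,
$$T(\mu)\le T_i+\mathcal E_{i0}+\sum_{j\ne i}\mathcal E_{ij},$$
where $\mathcal E_{i0}=\int H\,d\mu_0$ and
$$\mathcal E_{ij}=2e^{-g_{ij}/2}\,1\{g_{ij}\ge0\}\Big[d_i+\int V_ae^{V_a}1\{g_{ij}\le2V_a\}\,d(\sigma_i+\sigma_j)\Big].$$
There are at most $4m$ error terms. So one of the events
$$\Omega_{ij}=\big\{|\xi_i-t|\le1/\lambda,\ \ \max(1/2,\,1-4m\mathcal E_{ij})<T_i\le1\big\}$$
occurs, where $j=0$ is allowed. It suffices to show that each has probability at most $\varepsilon\tau D$.

**Step (iii).** We bound $\mathbb P(\Omega_{ij})$ by an expectation. If $j\notin\{0,-i\}$, let $u=(v_i+v_j)/(1+\langle v_i,v_j\rangle)$. Otherwise let $u=v_i$. In the first case, separation and symmetry of the centers give $|\langle v_i,v_j\rangle|\le1-c$.

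In both cases, $|u|\le C$ and $\langle v_i,u\rangle=1$. For small $\rho$, $\log T_i$ therefore increases at rate at least $\lambda/2$ along $s\mapsto x+su$. Set
$$\mathcal E^*(x)=\sup_{|s|\le3/\lambda}\mathcal E_{ij}(x+su),\qquad\mathcal W=\{|\xi_i-t|\le2/\lambda\}.$$

Fix a line in direction $u$ that meets $\Omega_{ij}$. Let $S$ be the set of parameters $s$ of the intersection, and let $\bar{\mathcal E}$ be the supremum of $\mathcal E_{ij}$ over $S$. Then $S$ has diameter at most $2/\lambda$ and length at most $16m\bar{\mathcal E}/\lambda$.

Consider the point of the closure of $S$ where the Gaussian density is largest. The log-density has second derivative $-|u|^2$. So on one side of this point, the density keeps at least half its value over an interval of length $1/\lambda$. On that interval, $\mathcal W$ holds and $\mathcal E^*\ge\bar{\mathcal E}$. Integrating over all lines gives
$$\mathbb P(\Omega_{ij})\le32m\,\mathbb E[\mathcal E^*;\mathcal W].$$
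Since $\mathbb P(\mathcal W)\le C\tau$, it remains to prove
$$\mathbb E[\mathcal E^*\mid\xi_i]\le\varepsilon D\quad\text{on }\mathcal W.\tag{C.11}$$

**Step (iv).** We verify (C.11) in three cases.

*The case $j=0$.* A point $a$ in the support of $\mu_0$ has $r:=t|a-v_i|\ge\rho t/2$. The representation of $H_a$ in Appendix C.2 gives
$$\mathbb E[H_a\mid\xi_i=t]\le e^{-\kappa(1-\kappa)r^2/2}\le\varepsilon .$$
Changing $\xi_i$ by at most $5/\lambda$ changes $H_a$ by a bounded factor. Integration against $\mu_0$ gives (C.11).

*The case $j\notin\{0,-i\}$.* The gap $g=g_{ij}$ is constant in direction $u$. Let $V_a^*$ be the supremum of $V_a$ over the shifts that define $\mathcal E^*$. Projecting $x$ on the span of $v_i$ and $v_j$ gives, on $\mathcal W\cap\{g\ge0\}$,
$$V_a^*\le Cr_a(t+g/\lambda+|Z_a|).$$
Here $Z_a$ is centered Gaussian, has variance at most one, and is independent of $(\xi_i,\xi_j)$.

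For small $\rho$, $Cr_a/\lambda\le1/4$. Hence $g\le2V_a^*$ implies $V_a^*\le U_a:=2Cr_a(t+|Z_a|)$. Therefore
$$\mathcal E^*\le2e^{-g/2}\,1\{g\ge0\}\Big[d_i+\int U_ae^{U_a}1\{g\le2U_a\}\,d(\sigma_i+\sigma_j)\Big].$$
Given $\xi_i$ on $\mathcal W$, the gap is Gaussian with mean at least $ct^2$ and standard deviation in $[ct,t]$. Its density, multiplied by $e^{-g/4}$, is thus at most $e^{-c_3t^2}$ on $[0,\infty)$. Integrating over $g$ gives
$$\mathbb E[\mathcal E^*\mid\xi_i]\le Ce^{-c_3t^2}\Big[d_i+\int\mathbb E(U_a^2e^{U_a})\,d(\sigma_i+\sigma_j)\Big].\tag{C.12}$$
Since $r_a\le2\rho t$, we have $\mathbb E(U_a^2e^{U_a})\le Ct^4e^{C\rho t^2}\min(r_a^2,1)$. For small $\rho$, (C.11) follows.

*The case $j=-i$.* Along all the shifts, $g_{ij}=2\lambda\xi_i\ge\kappa t^2$. So $e^{-g_{ij}/2}\le e^{-\kappa t^2/2}$ and $1\{g_{ij}\le2V_a\}\le V_a$. Projection on $v_i$ gives $V_a^*\le Cr_a(t+|Z_a|)$, with $Z_a$ independent of $\xi_i$. Thus (C.12) holds again, and so does (C.11). ∎

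## Appendix D. Proof of Lemma A.2

Ehrhard's inequality [2] states that, for the standard Gaussian measure $\gamma$, nonempty convex sets $S,S'$ and $0<s<1$,
$$\Phi^{-1}\gamma(sS+(1-s)S')\ge s\,\Phi^{-1}\gamma(S)+(1-s)\,\Phi^{-1}\gamma(S').$$
Applied to the sublevel sets of $F$, it shows that $\{(z,u):\Phi(z)\le\mathbb P(F\le u)\}$ is convex. This set is the epigraph of $\psi$, so $\psi$ is convex. By construction, $\psi$ is nondecreasing and $\psi(Z)$ has the law of $F$.

Let $u=z_{\beta/(2m)}>0$ and $\theta=f(u)$. We have
$$(f(F)-\theta)_+\le s_0^{-1}\sum_{l=1}^q(f(|G_l|)-\theta)_+ .$$
The left side of (A.1) is therefore at most
$$\theta+\beta^{-1}\mathbb E(f(F)-\theta)_+\le\theta+\frac{2m}\beta\,\mathbb E[f(Z)-\theta;Z>u]=\mathbb E[f(Z)\mid Z>u].\qquad∎$$
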